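\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\En}{\mathrm{En}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}
\title{Spectral Efficiency of MIMO DS-CDMA Channels with Deterministic Incoherent Sequences and Isotropic Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the many-user spectral efficiency of a MIMO DS-CDMA channel with \emph{deterministic} spreading sequences, joint decoding, and an arbitrary finite-power data modulation. The Gram matrix of the sequences is assumed to be bounded and to have a limiting spectrum, and each of its powers is assumed to be entrywise close to a multiple of the identity. The users are independent and identically distributed, the numbers of antennas are fixed, and the fading is known at the receiver and isotropic there. For one receive antenna, uniform carrier phases suffice. Under these assumptions the spectral efficiency equals the replica prediction for unitarily invariant sequences with the same spectrum. This holds at every signal-to-noise ratio and for any number of fixed points, so it covers the waterfall region. In particular, all overloaded Welch-bound-equality sets with the same load and vanishing cross-correlations have the same limit, which for nondegenerate signals strictly exceeds that of independent random chips. The proof does not use the replica method.
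\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{ractical} multiple-access systems use finite constellations and spreading sequences that are fixed by design. Their large-system theory, in contrast, rests on sequences drawn at random. For Gaussian symbols without fading the distinction is harmless, because the mutual information is a function of the eigenvalues of the correlation matrix \cite{VS}. For a finite constellation it also depends on the eigenvectors.

Tanaka \cite{Tanaka} and Guo and Verd\'u \cite{GV} evaluated randomly spread code-division multiple access (CDMA) with non-Gaussian symbols by the replica method. Takeuchi, Tanaka, and Yano \cite{TTY} carried the calculation over to multiple-input multiple-output direct-sequence CDMA (MIMO DS-CDMA). They attributed its decomposition into single-user channels to the \emph{statistical orthogonality} of the sequences, and they found that optimal detection nearly attains the sum capacity just before a waterfall transition. For one antenna and independent chips the formula has since been proved \cite{RP,BMDK,KM}. Replica formulas for rotationally invariant matrices were derived in \cite{TUK,KT,TCVS}, and proved for certain product ensembles \cite{BMMK} and at high temperature \cite{LFSW}.

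These proofs use the randomness of the matrix. Experiments suggest that structured matrices with the same spectrum behave in the same way \cite{ABKZ}. The closest rigorous work is that of Dudeja, Sen, and Lu \cite{DSL}, who proved such universality for deterministic matrices with random column signs; see also \cite{DLS,WZF}. Their theorems concern first-order algorithms and convex estimators. They do not determine the mutual information when several fixed points coexist, and hence do not locate the waterfall of optimal detection.

We show that, in isotropic fading, the sequences need no randomness at all. A deterministic form of statistical orthogonality, weaker than the entrywise condition of \cite{DSL}, implies the replica formula at all noise levels. We need continuous phases where \cite{DSL} needs only signs.

The proof replaces the users one group at a time by Gaussian users. Its main step shows that the interference seen through a suitable zero-forcing direction is Gaussian for \emph{every} bounded spreading matrix. We deduce this from the invariance of the channel under a common phase rotation. Several known ideas enter. They are the concavity of entropy power \cite{Costa} in its single-crossing form \cite{GWSV}, the regularity gained at contact points \cite{Mourrat}, the invariance principle \cite{MOO}, and the decomposition of polynomials into asymptotically Gaussian pieces \cite{NP,DS}.

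Section~\ref{sec:model} describes the channel and Section~\ref{sec:main} states the results. Examples follow in Section~\ref{sec:ex}. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss the scope and conclude. The main proofs are in the appendices.

Information is measured in nats. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a random variable. The $k$th coordinate vector is $e_k$. The matrix $[X]_\tau$ keeps the entries of $X$ of modulus at least $\tau$ and sets the others to zero. A sequence of matrices is \emph{sparse} if its operator norm and the number of nonzero entries in each row and column are bounded.

\section{Model}\label{sec:model}
\subsection{MIMO DS-CDMA Channel}
There are $K$ users with $M$ transmit antennas each, and a receiver with $N$ antennas. User $k$ sends $x^k\in\mathbb C^M$ through an $N\times M$ channel matrix $H^k$. Its spreading sequence is the $k$th column $s_k$ of a deterministic $L\times K$ matrix $S=(s_{lk})$. The received vectors are
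\begin{equation}\label{channel}
y_l=\sum_{k=1}^K s_{lk}H^kx^k+n_l,\qquad l=1,\dots,L,
\end{equation}
with independent noise $n_l\sim\CN(0,N_0I_N)$. This is the time spreading scheme of \cite{TTY}. Their space-time spreading scheme, with independent symbols and independent channel vectors, is the case $M=1$ with one user for each antenna.

In the many-user limit $K/L\to\beta\in(0,\infty)$, while $M$, $N$, and $N_0$ are fixed. Put $R=S^HS/N_0$.

\begin{assumption}\label{as:S}
The norm $\|R\|$ is bounded, and the empirical eigenvalue distribution of $R$ converges to a law $\mu$ with moments $m_q$. For every integer $q\ge1$,
\begin{equation}\label{incoh}
\frac1K\sum_{j,k}\bigl|(R^q)_{jk}-m_q\delta_{jk}\bigr|^4\to0 .
\end{equation}
\end{assumption}

Condition \eqref{incoh} holds if the largest entry of $R^q-m_qI$ tends to zero, however slowly.

\begin{assumption}\label{as:H}
The variables $H^k$ and $x^k$ are mutually independent copies of $H$ and $x$, which have finite second moments. For every unitary $U$, the matrix $UH$ has the law of $H$.
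\end{assumption}

Rayleigh fading with any transmit correlation and no receive correlation qualifies. So does $H=e^{i\vartheta}$ with uniform $\vartheta$, for $M=N=1$.

\subsection{Receiver Structure}
The receiver knows $S$, the channel matrices $\mathcal H=\{H^k\}$, the law of $x$, and $N_0$. Let $Y$ collect the received vectors. The spectral efficiencies of joint decoding, and of optimal soft-output detection followed by single-user decoding, are
\[
\mathcal C_{\rm joint}=\frac1L I(x^1,\dots,x^K;Y\mid\mathcal H),\qquad
\mathcal C_{\rm sep}=\frac1L\sum_k I(x^k;Y\mid\mathcal H).
\]

\section{Main Results}\label{sec:main}
\begin{definition}
For the single-user channel $y=\sqrt\gamma Hx+n$ with $n\sim\CN(0,I_N)$, let
\[
\mathcal I(\gamma)=I(x;y\mid H),\qquad \mathcal E(\gamma)=\E\bigl|Hx-\E[Hx\mid y,H]\bigr|^2 .
\]
\end{definition}

\begin{definition}
For $\omega\ge0$, let
\begin{gather*}
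f(\omega)=\int\ln(1+\omega r)\,\mu(dr),\qquad
\gamma(\omega)=\frac{f'(\omega)}{1-\omega f'(\omega)},\\
\mathcal R(\omega)=\mathcal I(\gamma(\omega))+N\bigl[f(\omega)-\ln(1+\omega\gamma(\omega))\bigr].
\end{gather*}
\end{definition}

\begin{proposition}\label{prop:main}
Under Assumptions~\ref{as:S} and~\ref{as:H}, for every $N_0>0$,
\begin{equation}\label{main}
\lim_{K\to\infty}\mathcal C_{\rm joint}=\beta\min_{\omega\ge0}\mathcal R(\omega).
\end{equation}
The minimum is attained at a solution $(\omega_*,\gamma_*)$ of the fixed-point equations
\begin{equation}\label{fixed}
\frac{\gamma}{1+\omega\gamma}=\int\frac{r\,\mu(dr)}{1+\omega r},\qquad
\mathcal E(\gamma)=\frac{N\omega}{1+\omega\gamma}.
\end{equation}
The spectral efficiency for a given realization of $\mathcal H$ converges in probability to the same limit.
\end{proposition}

Appendix~\ref{app:A} contains the proof. For $N=1$, \eqref{main} is a form of the prediction in \cite{TUK,TCVS}. The next result identifies the second term of $\mathcal R$ as the separation loss when users are sometimes silent.

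\begin{proposition}\label{prop:sep}
Let Assumptions~\ref{as:S} and~\ref{as:H} hold with $H=\sigma H_1$, where $\sigma\in\{0,1\}$ is independent of $H_1$ and has mean $p$. Fix the other parameters. For all but countably many $p\in(0,1)$, $\mathcal C_{\rm sep}\to\beta\,\mathcal I(\gamma_*)$.
\end{proposition}
\begin{IEEEproof}
Differentiating in the activity probability of each user gives $\partial_p\mathcal C_{\rm joint}=\mathcal C_{\rm sep}/p$. This is nonincreasing in $p$, because added interferers degrade the channel of an active user. Thus $\mathcal C_{\rm joint}$ is concave in $p$, and its derivative converges wherever the limit is differentiable. Only $\mathcal I$ depends on $p$ in \eqref{main}, and it is proportional to $p$. Hence the derivative of the limit is $\beta\mathcal I(\gamma_*)/p$.
\end{IEEEproof}

Proposition~\ref{prop:main} rests on a decoupling lemma that does not need \eqref{incoh}. It is stated for a normalized model, to which Appendix~\ref{app:A} reduces \eqref{channel}.

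\begin{definition}\label{def:aux}
Let $S$ be $K\times K$ with $\|S\|\le1$, and let $H$ and $x$ take finitely many values. Put $u^j=O^jH^jx^j$, where the $O^j$ are independent Haar unitary matrices. The channel $\Sigma=(\D,p,W)$ has the $K\times N$ output
\[
Y=\sum_{j\in\D}\sigma_js_j(u^j)^T+Z .
\]
The $\sigma_j$ are independent Bernoulli$(p)$ variables, and the columns of $Z$ are independent $\CN(0,W)$. The receiver knows the $\sigma_j$, and knows $(O^j,H^j)$ for active users. Define the score and the Fisher matrix by
\[
\varphi=\E[W^{-1}Z\mid\text{receiver data}],\qquad J=N^{-1}\E[\varphi\varphi^H].
\]
Write $\Phi_b(Y)=(b^H\varphi)^T$, $J(a,b)=a^HJb$, and $J(b)=J(b,b)$. A subscript $\theta$ refers to $\Sigma_\theta=(\D,\theta p,\theta W)$. A superscript $(k)$ means that $k$ is deleted from $\D$.
\end{definition}

In the lemma and in the appendices, limits and $o(\cdot)$ are taken along an arbitrary free ultrafilter on the values of $K$. A limit that is the same for all ultrafilters is an ordinary limit.

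\begin{lemma}\label{lem:key}
For $\epsilon,\delta\in(0,1/2)$ there are $\eta>0$ and $C_0$ with the following property. Let $\Sigma=(\D,1-\epsilon,W)$ be any sequence of channels with $W\succeq I/2$. Suppose that, for some fixed $\zeta\in(0,1/2)$,
\begin{equation}\label{stable}
\tr(J_{1-\zeta}-J)\le\eta K .
\end{equation}
Then there is a sparse $B$ with $\|B\|\le C_0$ such that $B-I$ is supported on the off-diagonal part of $\D\times\D$. Put $b_k=SBe_k$ and $\gamma_k=J^{(k)}(b_k)$. Asymptotically, all but $\delta K$ users $k\in\D$ satisfy the following in $\Sigma^{(k)}$.
\begin{enumerate}
\item[(i)] $\gamma_k\le3$ and $|J^{(k)}(b_k,s_k)-\gamma_k|\le\delta^2$.
\item[(ii)] The law of $\Phi_{b_k}(Y)$ is within $\delta$ of $\CN(0,\gamma_kI_N)$ in the $1$-Wasserstein distance.
\item[(iii)] For all $a\in\mathbb C^K$ and $v\in\mathbb C^N$ with $|a|,|v|\le1/\delta$,
\[
\E\bigl|\Phi_{b_k}(Y+av^T)-\Phi_{b_k}(Y)-J^{(k)}(b_k,a)v\bigr|\le\delta .
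\]
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:key} is proved in Appendix~\ref{app:B}. It says that the nonlinear front end $\Phi_{b_k}$ presents user $k$ with a Gaussian channel of signal-to-noise ratio $\gamma_k$.

\section{Examples}\label{sec:ex}
Unit-norm sequences form a Welch-bound-equality (WBE) set if $SS^H=(K/L)I$. Every power of $R$ is then a multiple of $R$, so \eqref{incoh} involves only the cross-correlations.

\begin{corollary}
Let $\beta>1$ and let Assumption~\ref{as:H} hold. For any WBE sets with $K^{-1}\sum_{j\ne k}|s_j^Hs_k|^4\to0$,
\begin{equation}\label{wbe}
\mathcal C_{\rm joint}\to\min_{0<\kappa\le1}\left\{\beta\,\mathcal I\Bigl(\frac{\kappa}{N_0}\Bigr)-N\ln\kappa-N(\beta-1)\ln\frac{\beta-\kappa}{\beta-1}\right\}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Here $f(\omega)=\beta^{-1}\ln(1+\beta\omega/N_0)$ and $1/\gamma(\omega)=N_0+(\beta-1)\omega$. Substitute $\kappa=N_0\gamma$ in \eqref{main}.
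\end{IEEEproof}

The corollary covers equiangular tight frames and unions of a fixed number $\beta\ge2$ of mutually unbiased bases. It also covers any set of rows of a Fourier or Hadamard matrix whose normalized columns have vanishing cross-correlations.

For the Marchenko--Pastur spectrum of independent chips, $1/\gamma=N_0+\beta\omega/(1+\omega\gamma)$, and \eqref{main} becomes
\begin{equation}\label{iid}
\min_{0<\kappa\le1}\bigl\{\beta\,\mathcal I(\kappa/N_0)+N(\kappa-1-\ln\kappa)\bigr\}.
\end{equation}
This is the formula of \cite[Proposition~1]{TTY} with effective noise covariance $(N_0/\kappa)I_N$. If $\mathcal E(0)>0$, the minimizer in \eqref{wbe} has $\kappa<1$. Since $\ln(1+t)<t$ for $t>0$, \eqref{wbe} is then strictly larger than \eqref{iid}.

\section{Discussion}\label{sec:disc}
The two assumptions have different roles. Random phases make the residual interference Gaussian, whatever the sequences are. Small cross-correlations make the sparse corrections $B$ harmless. Within Assumption~\ref{as:S}, therefore, sequence design can affect the limit only through the spectrum.

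Continuity of the phase is essential to the argument, which differentiates with respect to a common rotation. Real channels with random signs are not covered. Nor are receive correlation, nonidentical user statistics, or the mismatched detectors of \cite{TTY}. The proof gives no convergence rate and no efficient detector.

\section{Conclusion}\label{sec:conc}
For independent and identically distributed users in isotropic fading, the replica formula is exact for every deterministic sequence set that satisfies Assumption~\ref{as:S}. The fading phases supply all the randomness that the formula requires.

\appendices
\section{Proof of Proposition~\ref{prop:main}}\label{app:A}
\subsection{Preliminaries}
We may assume $m_1>0$ and $P:=\mathcal E(0)/N>0$, since otherwise both sides of \eqref{main} vanish. The mutual information depends on $S$ and $N_0$ only through $R$. After rescaling $x$, we may thus take $N_0=1$, $S=R^{1/2}$, and $\|S\|\le1$. By isotropy we may replace $H^k$ by $O^kH^k$.

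Let $V,V'$ have $n$ complex entries and be independent of a standard noise $Z$. The score has second moment at most $n$. Differentiating the entropy along the segment from $V$ to $V'$ therefore gives
\[
|h(V+Z)-h(V'+Z)|\le2(n\,\E|V-V'|^2)^{1/2}.
\]
Thus a fine quantization of $H$ and $x$ changes the information per user, and $\mathcal I$ on $[0,1]$, uniformly little. We may therefore work in Definition~\ref{def:aux}. Deleting user $k$ changes the information by at most $N\ln(1+C|H^k|^2)$. The last assertion of the proposition then follows from the Efron--Stein inequality.

Below, $C$ depends only on $N$, $\mu$, and the laws of $H$ and $x$. Let $h(\Sigma)$ be the entropy of $Y$ given the side information, minus $KN\ln(\pi e)$. We must show that $h(\{1,\dots,K\},1,I)/K\to\min\mathcal R$. We use these standard facts \cite{Rioul,PP}.

\begin{enumerate}
\item[(F1)] $J\preceq W^{-1}$ and $dh=N\tr(J\,dW)$. If $W$ is bounded below, then changing $p$ by $\epsilon$, or replacing $W$ by a matrix between $(1-\epsilon)W$ and $W$, changes $h$ by at most $C\epsilon K$.
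\item[(F2)] When independent interference is added, the new score is the conditional expectation of the old one. Hence $\|\Phi_b-\Phi_b'\|^2=N(J-J')(b)$, the matrix $J$ decreases, and $h$ is concave along $W+sI$.
\item[(F3)] If $bg^T$ with $g\sim\CN(0,\omega I_N)$ is added, Stam's inequality gives $J'(a+tb)\le J(a)+t^2/\omega$. Consequently $h$ increases by at most $N\ln(1+\omega J(b))$.
\item[(F4)] The information through a channel matrix $A$ in standard noise is concave in $A^HA$. Its gradient is the error covariance of the input.
\end{enumerate}

Define
\[
c(\omega)=\sup_{\gamma\ge0}\{\mathcal I(\gamma)-N\ln(1+\omega\gamma)\},\qquad w(\gamma)=\bigl(N/\mathcal E(\gamma)-\gamma\bigr)^{-1}.
\]
We have $\mathcal I'=\mathcal E$ and $-\mathcal E'\ge\mathcal E^2/N$ \cite{GWSV,PP}. Hence $w$ is nonincreasing with values in $(0,P]$. The derivative of the expression in braces has the sign of $w(\gamma)-\omega$, so
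\begin{equation}\label{tangent}
c(w(\gamma))=\mathcal I(\gamma)-N\ln(1+w(\gamma)\gamma).
\end{equation}

Next, $\mathcal R\le Nf+c$ and $\mathcal R'=\gamma'\,[\mathcal E(\gamma)-N\omega/(1+\omega\gamma)]$. Unless $\mu$ is a point mass, Jensen's inequality gives $\gamma'<0$. Then $\mathcal R'$ has the sign of $\omega-w(\gamma(\omega))$, and $\mathcal R$ is minimized at some $\omega_*=w(\gamma(\omega_*))\in(0,P]$. For a point mass, $\gamma$ and $\mathcal R$ are constant, and we define $\omega_*$ by the same equation. This proves \eqref{fixed}, and \eqref{tangent} gives
\begin{equation}\label{minform}
\min\mathcal R=\min(Nf+c)=Nf(\omega_*)+c(\omega_*).
\end{equation}

Call a user \emph{good} if it satisfies (i)--(iii) of Lemma~\ref{lem:key}. For such a user, the law of $\Phi_{b_k}(Y+s_kv^T)$ is within $3\delta$ of $\CN(\gamma_kv,\gamma_kI)$ whenever $|v|\le1/\delta$. Let $I_k$ and $I_k^{G}$ be the increases of $h$ when $s_k(u^k)^T$ and $s_kg^T$, with $g\sim\CN(0,\omega_*I)$, are added to $\Sigma^{(k)}$. Both are mutual informations. By lower semicontinuity and compactness of $[0,3]$,
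\begin{equation}\label{lsc}
I_k\ge\mathcal I(\gamma_k)-e(\delta),\qquad I_k^G\ge N\ln(1+\omega_*\gamma_k)-e(\delta).
\end{equation}
Here and below, $e(\delta)$ denotes a quantity that tends to zero with $\delta$, uniformly in the channel.

\subsection{Lower Bound}
By \eqref{incoh} and H\"older's inequality,
\begin{equation}\label{orth}
\tr X(R^q-m_qI)=o(K)\quad\text{for every sparse }X.
\end{equation}

\begin{lemma}\label{lem:det}
Let $B$ be sparse, and triangular with unit diagonal in some ordering of the users. Let $\Omega=\mathrm{diag}(\omega_k)$ with $0\le\omega_k\le P$. Then
\[
\ln\det(I+SB\Omega B^HS^H)\ge\sum_kf(\omega_k)-o(K).
\]
\end{lemma}
\begin{IEEEproof}
Let $(\lambda_i,v_i)$ and $(r_j,v_j')$ be the eigenpairs of $X=B\Omega B^H$ and $R$. For invertible $X$, the Golden--Thompson inequality gives
\[
\ln\det(I+RX)=\int_0^\infty\tr\bigl(e^{-tX^{-1}}-e^{-t(X^{-1}+R)}\bigr)\frac{dt}t
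\ge\sum_{i,j}|v_i^Hv_j'|^2\ln(1+\lambda_ir_j).
\]
By continuity the inequality holds for all $X\succeq0$. Approximate $\ln(1+\lambda r)$ uniformly by polynomials and apply \eqref{orth} to the powers of $X$. The last sum is then $\sum_if(\lambda_i)+o(K)$.

The triangular matrix $B\Omega^{1/2}$ has eigenvalues $\sqrt{\omega_k}$ and singular values $\sqrt{\lambda_i}$. Since $f(e^t)$ is convex and increasing, Weyl's majorant theorem \cite{Bhatia} gives $\sum f(\lambda_i)\ge\sum f(\omega_k)$.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
Let $B_0$ be sparse, with $B_0-I$ supported on $\D_0\times\D_0^c$. Put $W_0=I+\omega_*\sum_{k\notin\D_0}(SB_0e_k)(SB_0e_k)^H$. Then
\[
h(\D_0,1,W_0)\ge KNf(\omega_*)+|\D_0|\,c(\omega_*)-o(K).
\]
\end{lemma}

Taking $\D_0=\{1,\dots,K\}$ gives the lower bound in \eqref{main}.

\begin{IEEEproof}
Fix a small $\epsilon$. Choose $\delta\le\epsilon$ with $e(\delta)\le\epsilon$, and take $\eta$ and $C_0$ from Lemma~\ref{lem:key}. The parameter $\zeta$ will be small in terms of these. For $W\succeq I$ define
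\[
\tilde h(\D,W)=\min_{s\ge-1/2}\{h(\D,1-\epsilon,W+sI)+Ks^2/\epsilon\}.
\]
By (F1), a minimizer has $|s|\le N\epsilon$, and $|\tilde h(\D,W)-h(\D,1,W)|\le C\epsilon K$.

Let $\Sigma$ be the channel at a minimizer. Let $\psi(r)$ and $\psi_1(r)$ be the entropies of $\Sigma$ and $\Sigma_{1-\zeta}$ with $rI$ added to the noise covariance. Minimality gives $\psi(-r)\ge\psi(0)-r\psi'(0)-Kr^2/\epsilon$. Also $\psi_1$ is concave and $|\psi_1-\psi|\le C\zeta K$ near zero. With $r=\sqrt{\epsilon\zeta}$ we obtain
\begin{equation}\label{moreau}
N\tr(J_{1-\zeta}-J)=\psi_1'(0)-\psi'(0)\le C\sqrt{\zeta/\epsilon}\,K .
\end{equation}
So Lemma~\ref{lem:key} applies. For good users set $\omega_k=w(\gamma_k)$. For the others set $\omega_k=P$, so that $c(\omega_k)=0$, and use $s_k$ in place of $b_k$.

User $k$ is inactive with probability $\epsilon$. Conditioning on this event in (F2) gives $J^{(k)}_{1-\zeta}-J^{(k)}\preceq\epsilon^{-1}(J_{1-\zeta}-J)$. For the vectors of Lemma~\ref{lem:key}, therefore,
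\begin{equation}\label{cavstable}
\sum_{k\in\D}(J^{(k)}_{1-\zeta}-J^{(k)})(b_k)\le\epsilon^{-1}C_0^2\,\tr(J_{1-\zeta}-J).
\end{equation}

Form a batch $\mathcal B$ by selecting each member of $\D$ with probability $\zeta$. For $k\in\mathcal B$, obtain $b_k'$ from $b_k$ by deleting the entries $B_{jk}$ with $j\in\mathcal B\setminus\{k\}$. Remove the batch from $\Sigma$, and then add $\sum_{\mathcal B}\omega_kb_k'b_k'^H$ to the noise covariance.

By data processing, the removal lowers $h$ by at least $(1-\epsilon)\sum_{\mathcal B}I_k$. Let $J^{\mathcal B}$ be the Fisher matrix after the removal. By (F2) and (F3), the addition raises $h$ by at most $\sum_{\mathcal B}N\ln(1+\omega_kJ^{\mathcal B}(b_k'))$. Since $\E[|b_k'-b_k|^2\mid k\in\mathcal B]\le\zeta C_0^2$,
\[
\E[J^{\mathcal B}(b_k')\mid k\in\mathcal B]\le J^{(k)}_{1-\zeta}(b_k)+CC_0^2\sqrt\zeta .
\]
Combine this with \eqref{tangent}, \eqref{lsc}, \eqref{moreau}, and \eqref{cavstable}. For small $\zeta$, the net decrease of $h$ minus $\sum_{\mathcal B}c(\omega_k)$ has mean at least $-C\epsilon\zeta K$.

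This variable is $O(K)$, and $|\mathcal B|$ concentrates. Hence some batch has $|\mathcal B|=\zeta|\D|+o(K)$ and
\[
\tilde h(\D,W)\ge\tilde h\Bigl(\D\setminus\mathcal B,\;W+\sum_{\mathcal B}\omega_kb_k'b_k'^H\Bigr)+\sum_{\mathcal B}c(\omega_k)-C\epsilon\zeta K-o(K).
\]
Here we used the old minimizer $s$ as a candidate in the new minimum.

Start from $(\D_0,W_0)$ and repeat this step $\lceil\zeta^{-1}\ln(1/\epsilon)\rceil$ times. At most $\epsilon K+o(K)$ users remain. Delete them and assign them $\omega_k=0$. The accumulated error is at most $C\epsilon\ln(1/\epsilon)K+o(K)$.

The final channel is Gaussian, with entropy $N\ln\det(I+S\hat B\Omega\hat B^HS^H)$. The matrix $\hat B$ is sparse, because the number of steps is bounded. It is unit triangular in the order of removal, with $\D_0^c$ first. Apply Lemma~\ref{lem:det} and \eqref{minform}, and let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Upper Bound}
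Write $\omega=\omega_*$ and fix $\epsilon$. Put each user in $\D$ independently with probability $t$, and let $s$ be uniform on $[0,\epsilon]$. Set
\[
\Sigma=\Bigl(\D,\,1-\epsilon,\,(1+s)I+\omega\sum_{k\notin\D}s_ks_k^H\Bigr),\qquad
D(t)=\frac{\E h(\Sigma)}K-Nf(\omega)-t\,c(\omega).
\]
Then $D(0)\le C\epsilon+o(1)$, $|D'|\le C$, and
\begin{equation}\label{Dprime}
D'(t)\le\frac1K\sum_k\E[I_k-I_k^G-c(\omega)].
\end{equation}
Let $J'$ be the Fisher matrix of $\Sigma$ with $k$ placed outside $\D$, that is, made Gaussian. Define
\[
\varrho_k(\tau)^2=\sum_{j\in\D\setminus\{k\}}\bigl|[J'(s_j,s_k)]_\tau\bigr|^2 .
\]
The quantities $I_k$, $I_k^G$, and $\varrho_k$ depend only on $s$ and the assignment of the other users.

\emph{Step 1: $\varrho$ is controlled by $D$.}
Let $X$ be the $\D\times\D^c$ block of $[S^HJS]_\tau$, extended by zeros. It is sparse. Change the sequences of the Gaussian users to $S(I-X)e_k$, and apply (F4) with their symbols regarded as inputs. The linear term is $-2N\omega|X|^2$ by (F1), and the quadratic term is at most $N\omega|X|^2$. So $h$ falls by at least $N\omega|X|^2$.

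Lemma~\ref{lem:lower} bounds the new entropy from below, up to $C\epsilon K$. It does so uniformly in $\D$, since it holds for every sequence of sets. As $|X|^2=\sum_{k\notin\D}\varrho_k^2$, averaging gives
\begin{equation}\label{rho}
N\omega(1-t)\frac1K\sum_k\E\varrho_k(\tau)^2\le D(t)+C\epsilon+o(1).
\end{equation}
This holds for each fixed $\tau$, uniformly in $t$. Hence it holds for some sequence $\tau_K\to0$.

\emph{Step 2: $D'$ is controlled by $\varrho$.}
By (F1), $\int_0^\epsilon\tr(J_{1-\zeta}-J)\,ds\le C\zeta K$. For small $\zeta$, \eqref{stable} thus fails with probability at most $\delta$. Suppose it holds, and let $k\in\D$ be good. Write $b=b_k$, $\gamma=\gamma_k$, and $a=s_k-b$. The output covariance is bounded, so the Cram\'er--Rao inequality gives $J^{(k)},J'\succeq I/C$. In particular $|a|,|b|\le C$.

Let $p(\cdot)$ be the output density of $\Sigma^{(k)}$, and put $\ell_a(v)=\ln[p(Y+av^T)/p(Y)]$. Integrate the score along $b$ and use (i) and (iii). For bounded $v$, up to an error $C\delta$ in $L^1$,
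\[
\ell_{s_k}(v)=\ell_a(v)+\ell^0(v),\qquad \ell^0(v)=-2\,\mathrm{Re}\,v^H\Phi_b(Y)-\gamma|v|^2 .
\]
Now $I_k=-\E\ln\sum_{u'}\Pr(u'\mid O^k,H^k)\exp\ell_{s_k}(u^k-u')$, where the sum is finite. With $\ell^0$ in place of $\ell_{s_k}$, this equals $\mathcal I(\gamma)+O(\delta)$ by (ii).

By Jensen's inequality, restoring $\ell_a$ adds at most a sum of terms $-\E[\chi(\Phi_b)\ell_a(v)]$. Each $\chi$ is a posterior weight, which is Lipschitz with values in $[0,1]$. By (i) and (iii),
\[
\E[\chi(\Phi_b)e^{\ell_a(v)}]=\E\chi(\Phi_b(Y-av^T))=\E\chi(\Phi_b)+O(\delta).
\]
Each term is therefore at most $\E[e^{\ell_a}-1-\ell_a]+C\delta$. This expectation is a relative entropy, and data processing bounds it by $|a|^2|v|^2$. Together with \eqref{lsc}, we get
\begin{equation}\label{U1}
I_k-I_k^G\le c(\omega)+C|a|^2+e(\delta).
\end{equation}

It remains to bound $|a|$. With $k$ Gaussian, $N\omega^2J'(s_k)=N\omega-\mathrm{mmse}(g)$. A truncated linear estimate of $g$ from $\Phi_b$ gives
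\[
J'(s_k)\ge\frac{\gamma}{1+\omega\gamma}-e(\delta).
\]
On the other hand, with $\alpha=1/(1+\omega\gamma)$, (F3) gives
\[
J'(s_k-\alpha a)\le\alpha^2\gamma+(1-\alpha)^2/\omega=\frac{\gamma}{1+\omega\gamma}.
\]
Expanding the left side yields $|a|^2\le C|J'(s_k,a)|+e(\delta)$.

Write $a=Sy_k$ with $y_k=(I-B)e_k$. By \eqref{orth}, $|a|^2=m_1|y_k|^2+o(1)$ for all but $o(K)$ users. Since $y_k$ has bounded support, $|J'(s_k,a)|\le|y_k|\varrho_k(\tau_K)+o(1)$. Hence
\begin{equation}\label{U2}
|a|^2\le C\varrho_k(\tau_K)^2+e(\delta)+o(1).
\end{equation}

\emph{Step 3: Gronwall's inequality.}
Evaluate the $k$th term of \eqref{Dprime} conditionally on $k\in\D$. The exceptional cases contribute at most $C\delta/t+o(1)$ in total. Combine \eqref{rho}--\eqref{U2} and let $\delta\to0$. Uniformly on compact subsets of $(0,1)$,
\[
D'(t)\le\frac{C}{1-t}\bigl(D(t)+C\epsilon\bigr)+o(1),
\]
where $C$ does not depend on $\epsilon$. Thus $\lim D(t)\le C\epsilon(1-t)^{-C}$. Let $\epsilon\to0$ and then $t\to1$, using $|D'|\le C$. By (F1) and \eqref{minform}, this is the upper bound in \eqref{main}.

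\section{Proof of Lemma~\ref{lem:key}}\label{app:B}
We choose a small $\delta_1$ in terms of $\delta$. It determines $C_0$, and $\eta$ is chosen last.

\subsection{Choice of the Directions}
Work in the tracial ultraproduct of the $K\times K$ matrix algebras, with $\|X\|_2^2=\lim|X|^2/K$. The sparse sequences form a $*$-subalgebra. The orthogonal projection $\mathsf E$ onto its weak closure contracts the operator norm. By Kaplansky's theorem, an element of the closure is a $\|\cdot\|_2$-limit of sparse sequences of no larger norm \cite{AP}.

Moreover $\mathsf EX=\lim_{\tau\to0}[X]_\tau$. Indeed, the $[X]_\tau$ are sparse and Cauchy, and the inner product of $X-[X]_\tau$ with a fixed sparse sequence is $O(\tau)$.

Let $\mathsf P$ keep the off-diagonal entries in $\D\times\D$. Let $\mathcal T(B)$ have columns $S^HJ^{(k)}SBe_k$ for $k\in\D$, and zero columns otherwise. If $J_\sigma\preceq2I$ is the Fisher matrix given the activities, then
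\[
\mathcal T(B)=\epsilon^{-1}\E\bigl[S^HJ_\sigma SB\,\mathrm{diag}(1_{\{k\in\D,\,\sigma_k=0\}})\bigr].
\]
Hence $\|\mathcal T(B)\|\le2\|B\|/\epsilon$. The quadratic form of $\mathcal T$ lies between $0$ and $2\|B\|_2^2$.

Run gradient descent on this form:
\[
B_0=I,\qquad X_i=\mathsf{PE}\,\mathcal T(B_i),\qquad B_{i+1}=B_i-X_i/2 .
\]
Each step lowers the form by at least $\|X_i\|_2^2/2$. So $\sum\|X_i\|_2^2\le4$ and $\|B_i-I\|_2\le\sqrt i$. Since the harmonic series diverges, some $i$ bounded in terms of $\delta_1$ has $(i+1)\|X_i\|_2^2<\delta_1$.

Approximate $B_i-I$ by a sparse sequence and apply $\mathsf P$. This gives a sparse $B$ with the required support and $\|B\|\le C_0(\epsilon,\delta_1)$. For some $\tau_K\to0$ it satisfies
\begin{equation}\label{resid}
\sum_{k\in\D}\sum_{j\in\D\setminus\{k\}}\bigl|[J^{(k)}(b_k,s_j)]_{\tau_K}\bigr|^2\le\delta_1K,\qquad
\sum_{k\in\D}|J^{(k)}(b_k,b_k-s_k)|\le\sqrt{\delta_1}K .
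\end{equation}
The second bound is the Cauchy--Schwarz inequality, applied column by column. For small $\delta_1$ it gives (i) for all but $\delta K/4$ users, because $|J^{(k)}(b_k,s_k)|^2\le2\gamma_k$.

\subsection{Energy Bounds}
For a function $F$ of the user variables and the whitened real noise $z$, let
\[
\En(F)=\E\Bigl[|\nabla_zF|^2+\sum_j\bigl|F-F|_{\sigma_j=0}\bigr|^2+\sum_j|\nabla_{O^j}F|^2\Bigr].
\]
Let $\Xi$ be a logarithmic derivative of the output density of $\Sigma_\theta$. The heat equation and the projection property in (F2) give
\begin{equation}\label{diss}
-\theta\frac{d}{d\theta}\E|\Xi|^2=\E|\nabla_z\Xi|^2+\sum_i\E\bigl|\Xi-\Xi|_{\sigma_i=0}\bigr|^2 .
\end{equation}

Apply \eqref{diss} first to $\varphi$, whose second moment is at most $CK$. Apply it next to the logarithmic derivative $\Xi_j$ with respect to $O^j$, keeping user $j$ active and omitting $i=j$. Its second moment is at most $C$.

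At fixed $Y$, the derivative of $\varphi$ in $O^j$ is minus the $Y$-gradient of $\Xi_j$. The dependence through $Y$ contributes at most $C|\nabla_z\varphi|^2$ after summation over $j$, since $\|S\|\le1$. Therefore $\int_{1-\zeta}^1\En(\varphi_\theta)\,d\theta\le CK$.

Choose $\theta_-$ in the first third of $[1-\zeta,1]$ and $\theta_+$ in the last third, both with $\En(\varphi_\theta)\le CK/\zeta$. Conditioning on $\sigma_k=0$ costs a factor of at most $1/\epsilon$, as in \eqref{cavstable}. By Markov's inequality, all but $\delta K$ users satisfy (i) and, in $\Sigma^{(k)}$ with $b=b_k$,
\begin{gather}
\|\Phi_{b,1-\zeta}-\Phi_b\|^2\le\Delta^2:=\frac{CC_0^2\eta}{\epsilon\delta},\qquad
\sum_{j\in\D\setminus\{k\}}\bigl|[J(b,s_j)]_{\tau_K}\bigr|^2\le\frac{C\delta_1}\delta,\label{good}\\
\En(\Phi_{b,\theta_\pm})\le CC_0^2/(\epsilon\delta\zeta).\label{gooden}
\end{gather}
Fix an arbitrary sequence of such users, and drop the superscript $(k)$. Only the finiteness of the bound in \eqref{gooden} will matter.

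\subsection{The Limit Space}
Couple $\Sigma_\pm=\Sigma_{\theta_\pm}$ as follows. Let $\lambda=\theta_-/\theta_+$, and let the $\pi_j$ be independent Bernoulli$(\lambda)$ variables known to the receiver of $\Sigma_-$. That channel keeps the users of $\Sigma_+$ with $\pi_j=1$, and $Z^+=Z^-+Z'$. The \emph{remainder} consists of all $\pi_j$, the variables of the users with $\pi_j=0$, and $Z'$.

Call $(\sigma_j,\pi_j,O^j,H^j,x^j)$ \emph{site} $j$. Expand functions by the Hoeffding decomposition over sites and by Hermite polynomials in the noise. The \emph{degree} of a term is its number of sites plus its Hermite degree. Let $\mathcal V$ be the span of the centered one-site functions and the linear functions of the noise. Functions of degree $r$ correspond to symmetric $r$-tensors over $\mathcal V$ with no repeated site. The \emph{influence} of a site is the squared norm of the terms containing it.

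A sequence is \emph{polynomial} if its norm, its degree, and its degree in the real entries of each $O^j$ are bounded. It is \emph{diffuse} if, in addition, its largest influence tends to zero. By hypercontractivity \cite{MOO,Janson}, polynomial sequences have bounded moments of all orders. They therefore define random variables on the Loeb ultraproduct of the probability spaces. Let $\mathbb H$ be their closed span in $L^2$.

The energy bounds the mean degree and the mean Laplace eigenvalue in the $O^j$. Scores have bounded moments of all orders. Hence $\Phi_{b,\theta_\pm}\in\mathbb H$. In the limit, a site means a sequence $j=(j_K)$ modulo the ultrafilter.

Call a homogeneous diffuse sequence of degree $r\ge1$ \emph{primitive} if its tensor, viewed as a matrix on $\mathcal V^{\otimes s}\times\mathcal V^{\otimes(r-s)}$, has operator norm tending to zero for each $0<s<r$.

\begin{lemma}\label{lem:space}
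The real primitives span a Gaussian Hilbert space $\mathcal P$, independent of the sites. The Wick product of primitives is the function given by their symmetric tensor product. The space $\mathbb H$ is the full $L^2$ space generated by $\mathcal P$ and the sites.
\end{lemma}
\begin{IEEEproof}
Order the sites of a polynomial sequence by decreasing influence, as $j_1,j_2,\dots$. The limiting influences are summable. Let $n_K\to\infty$ slowly, and delete all terms that involve $j_{m+1},\dots,j_{n_K}$. The error tends to zero as $m\to\infty$. What remains is a finite sum of functions of $j_1,\dots,j_m$ multiplied by diffuse sequences. Averaging over finitely many sites does not alter the limit of a diffuse sequence, so such limits are independent of the sites.

By the invariance principle \cite{MOO}, the limiting joint moments of diffuse sequences are unchanged when orthonormal one-site functions are replaced by independent Gaussians. We may thus compute with multiple Wiener integrals. Terms with a repeated site in a product of diffuse tensors have vanishing norm.

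Fix a bound on the degree in each $O^j$. The diffuse $r$-tensors then form a Hilbert space. Suppose $\xi$ is orthogonal to all symmetric products of two diffuse tensors of positive order. Then $\xi$ is primitive. Indeed, singular vectors of $\xi$ with a nonvanishing singular value are bounded multiples of contractions of $\xi$. They are therefore diffuse, which contradicts orthogonality. By induction on $r$, symmetric products of primitives span a dense subspace.

In the product formula for Wiener integrals \cite{Janson}, a contraction that uses some but not all indices of a primitive tends to zero. The surviving terms are those of the Wick recursion. This proves joint Gaussianity and the statement about Wick products.
\end{IEEEproof}

Let $T$ be conditional expectation given $\pi$, the user variables kept in $\Sigma_-$, and $Z^-$. Let $T^+$ be conditional expectation given the user variables of $\Sigma_+$ and $Z^+$. The \emph{rotation} multiplies all $O^j$ and all noises by $e^{i\alpha}$.

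Each of these maps acts on tensors by tensor powers of one operator on $\mathcal V$, and so preserves primitives. By Lemma~\ref{lem:space}, each acts on $\mathbb H$ site by site and by second quantization on $\mathcal P$. A bounded shift of $Z^-$ translates the Gaussian coordinates by a vector of degree one and fixes the higher primitives. Let $d_j\in\mathcal P$ be the vector for the shift $\pi_j\sigma_js_j(u^j)^T$.

Let $\nabla$ be the gradient in the Gaussian coordinates, $\partial_\xi$ the derivative along $\xi$, and $\mathsf N$ the number operator. The pairing $\langle\cdot,\cdot\rangle$ on $\mathcal P$ is extended bilinearly. Let $\mathsf A$ be the antisymmetric generator of the rotation on $\mathcal P$. Split $\mathcal P$ into fixed lines and invariant planes spanned by primitives, with coordinates $\xi^{(i)}$. The generator of the rotation on $\mathbb H$ is
\begin{equation}\label{gen}
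\mathsf LF=\sum_i\langle\mathsf A\xi^{(i)},\nabla^{(i)}F\rangle+\sum_j\mathsf L_jF ,
\end{equation}
where $\mathsf L_j$ generates the rotation of $O^j$ alone.

Put $\mathsf M=d\Gamma(|\mathsf A|)+\sum_j|\mathsf L_j|$, where $d\Gamma$ denotes additive second quantization. Call $F$ \emph{smooth} if $\|\rho^{\mathsf N}(1+\mathsf M)F\|<\infty$ for some $\rho>1$. For smooth $F$, the series \eqref{gen} converges in $L^2$, and $\|\mathsf A\nabla F\|\le\|\mathsf MF\|$.

Smoothness is preserved by derivatives along primitives, by averaging over sites, and by translation by a primitive or by $d_j$. For the translations, use the Taylor series and the bound
\[
\|\rho_1^{\mathsf N}\partial_v^qF\|\le C_{\rho,\rho_1}^q\sqrt{q!}\,|v|^q\|\rho^{\mathsf N}F\|,\qquad 1<\rho_1<\rho .
\]
For $v=d_j$, the $q$th term raises $|\mathsf L_j|$ by at most $q$.

\subsection{Linearity of the Score}
Let $\Phi^\pm$ be the first component of $\Phi_{b,\theta_\pm}$. The other components are treated identically. Let $g$ be the first component of $b^H(\theta_-W)^{-1}Z^-$, and put
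\[
\Psi=\overline{g-\Phi^-},\qquad G=T\Phi^+ .
\]
By \eqref{gooden}, $\nabla\Psi\in L^2$.

Call a variable \emph{observable} if it is measurable with respect to the $\sigma$-field $\mathcal O$ generated by limits of functions of the receiver data of $\Sigma_-$. Then $\E[\Psi\mid\mathcal O]=0$. The following operations preserve observability. They do so for finite $K$, and they are uniformly bounded from $L^2$ to $L^1$.
\begin{enumerate}
\item[(a)] The rotation.
\item[(b)] Rotating one $O^j$, while shifting $Z^-$ so that the output of $\Sigma_-$ is unchanged.
\item[(c)] Averaging over a finite set $\mathcal N$ of sites, and then translating by $\sum_{j\in\mathcal N}d_j$.
\end{enumerate}
In (c), the result is an average of the original function evaluated at the actual output plus independently simulated signals.

Let $\mathcal A$ be the set of smooth variables that are observable together with all their derivatives along primitives.

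\emph{Step 1: $G\in\mathcal A$.}
On degree-$r$ functions of the variables of $\Sigma_+$, the map $T$ has norm at most $\lambda^{r/2}$. It commutes with every $\mathsf L_j$. For finite $K$, the operator $r+\sum_j|\mathsf L_j|$ on degree $r$ has square at most $2r^2+2r\sum_j|\mathsf L_j|^2$. Its limit commutes with $\mathsf M$ and dominates it. Since $\lambda\le1-\zeta/3$, \eqref{gooden} shows that $G$ is smooth.

For a primitive $\xi$, form $\hat\xi$ from the tensor of $T^+T\xi$ as follows. In every slot, multiply functions of site $j$ by $(1-\pi_j)/(1-\lambda)$, and replace $Z^+$ by $Z'/(1-\lambda)$. Then $\hat\xi$ is a primitive that depends only on the remainder. It satisfies $T\hat\xi=0$ and $T^+\hat\xi=T^+T\xi$. Gaussian integration by parts gives
\[
\partial_{\xi_1}\cdots\partial_{\xi_q}G=T\bigl[\partial_{\hat\xi_1}\cdots\partial_{\hat\xi_q}\Phi^+\bigr]=T\bigl[\Phi^+\,{:}\hat\xi_1\cdots\hat\xi_q{:}\bigr].
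\]
This holds for polynomials in place of $\Phi^+$, and the equality of the outer terms extends by continuity.

The receiver data of $\Sigma_+$ are a function of those of $\Sigma_-$ and the remainder. Given $\pi$, the map $T$ just integrates out the remainder. So the last expression is observable.

\emph{Step 2: an orthogonality relation.}
Let $\mathcal G\subset\mathcal O$ be generated by $\mathcal A$. Let $\Theta$ be a bounded $C^1$ function, with bounded gradient, of finitely many elements of $\mathcal A$. Since $\partial_\xi\Theta$ is observable, integration by parts gives $\E[\Psi\xi\Theta]=\E[\Theta\,\partial_\xi\Psi]$. Thus
\begin{equation}\label{ibp}
\E[\Psi\xi\mid\mathcal G]=\E[\partial_\xi\Psi\mid\mathcal G].
\end{equation}

Define the random vector
\[
V=\E[\nabla\Psi\mid\mathcal G]+\sum_j\E[\Psi d_j\mid\mathcal G].
\]
The series converges in $L^2$. Indeed, revealing site $j$ turns $\Phi^-$ into $\Phi^-|_{\sigma_j=0}$. Hence, for finite $K$, the conditional mean of $\Psi\pi_j\sigma_ju^j$ given the receiver data has norm at most $C\|\Phi^--\Phi^-|_{\sigma_j=0}\|$. These norms are square summable by \eqref{gooden}, and $\|W^{-1/2}S\|\le\sqrt2$.

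Let $F\in\mathcal A$. Differentiating (a) and (b) shows that $\mathsf LF$ and $\mathsf L_jF-\langle\mathsf Ad_j,\nabla F\rangle$ are observable. Multiply \eqref{gen} by $\Psi\Theta$, take expectations term by term, and use \eqref{ibp}. We obtain
\[
0=\E[\Psi\Theta\,\mathsf LF]=-\E[\Theta\langle V,\mathsf A\nabla F\rangle].
\]
The pairing is $\mathcal G$-measurable and $\Theta$ is arbitrary. Therefore
\begin{equation}\label{ward}
\langle V,\mathsf A\nabla F\rangle=0\quad\text{almost surely, for each }F\in\mathcal A .
\end{equation}

\emph{Step 3: the gradient may be replaced by its mean.}
Let $\E_{\mathcal N}$ average over a finite set $\mathcal N$ of sites. Let $\mathcal U$ be the span of finitely many primitives, containing the ranges of $d_j$ for $j\in\mathcal N$. By Step~1, (c), and Taylor expansion, the translate of $\E_{\mathcal N}G$ by $v+\sum_{\mathcal N}d_j$ belongs to $\mathcal A$ for each $v\in\mathcal U$.

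By Fubini's theorem, almost surely \eqref{ward} holds for these translates for almost every $v$. At such a sample point, integrate over $v$ against the Gaussian density that makes the translated $\mathcal U$-coordinates standard. The vector $V$ is held fixed. This gives
\[
\langle V,\mathsf A\,\E_{\mathcal U}\E_{\mathcal N}\nabla G\rangle=0,
\]
where $\E_{\mathcal U}$ averages over the $\mathcal U$-coordinates.

The variable $G$ depends on countably many independent coordinates. Let $\mathcal U$ and $\mathcal N$ exhaust them. Reverse martingale convergence and the zero--one law give $\langle V,\mathsf A\,\E\nabla G\rangle=0$.

The rotation multiplies $G$ by $e^{i\alpha}$, so $\mathsf A\,\E\nabla G=-i\,\E\nabla G$. Hence $\langle\E V,\E\nabla G\rangle=0$. Let $G_1$ be the orthogonal projection of $G$ onto the complex span of $\mathcal P$. By isotropy, $\langle d_j,\E\nabla G\rangle=J_{\theta_+}(b,s_j)\pi_j\sigma_ju^j_1$. We have shown that
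\begin{equation}\label{final}
\E[\Psi G_1]=-\sum_jJ_{\theta_+}(b,s_j)\,\E[\Psi\pi_j\sigma_ju_1^j].
\end{equation}

\emph{Step 4: conclusion.}
The sum in \eqref{final} runs over limiting sites, so only coefficients with nonzero limits contribute. By \eqref{good} and (F2), their $\ell^2$ norm is at most $C(\sqrt{\delta_1/\delta}+\Delta)$. The variables $\pi_j\sigma_ju_1^j$ are orthogonal to each other and to $g$, and $\|\Phi^-\|\le C$ by (i) when $\Delta\le1$. Bessel's inequality gives
\[
|\E[\Psi G_1]|\le C(\sqrt{\delta_1/\delta}+\Delta).
\]

Let $\Lambda$ be the projection of $\Phi^-$ onto the complex span of $\mathcal P$. This span contains $g$, so $\|\Phi^-\|^2=\E[\bar g\Phi^-]=\E[\bar g\Lambda]$. Also $\|\Lambda-G_1\|\le\|T(\Phi^--\Phi^+)\|\le\Delta$ and $\|\Psi\|\le CC_0$. Therefore
\[
\|\Phi^--\Lambda\|^2=\E[\Psi\Lambda]\le C\bigl(C_0\Delta+\sqrt{\delta_1/\delta}\bigr).
\]

Collect the $N$ components, and couple $\Sigma$ to $\Sigma_+$ by adding interference. By \eqref{good}, $\Phi_b$ is as close as we wish in $L^2$ to a centered Gaussian vector $\Lambda$, once $\delta_1$ and then $\eta$ are small. This bound does not depend on $\zeta$. Since $\Phi_b$ is circular with covariance $\gamma_kI_N$, (ii) follows.

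Shifting $Z^-$ by $av^T$ shifts $Y$ by $av^T$ and $\Lambda$ by exactly $J_{\theta_-}(b,a)v$. By \eqref{good}, $|J_{\theta_-}(b,a)-J(b,a)|\le C\Delta|a|$. The likelihood ratio of this shift has $L^2$ norm at most $\exp(4|a|^2|v|^2)$. The Cauchy--Schwarz inequality now gives (iii), for sufficiently small $\delta_1$ and $\eta$. The sequences of users and of pairs $(a,v)$ were arbitrary, so the bounds are uniform. This proves Lemma~\ref{lem:key}.

\end{document}
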